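# Linear quadratic regulation of a stable plant with one positive control is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

This paper determines the computational complexity of the continuous-time linear quadratic regulator with one non-negative control, a Hurwitz state matrix and identity weights. For a fixed sequence of plants of order $n$, with coefficients and initial states in $\{0,\pm1,\pm2\}$, it is PSPACE-hard to approximate the infinite horizon cost within a factor $2^{n^{1-\varepsilon}}$. It is equally hard to tell whether the optimal feedback is zero or at least $1/10$. Polynomial space suffices for both tasks. A second family, of uncoupled damped pendulums with coefficients of polynomial bit length, gives hardness of the cost for every horizon $T\ge1$. It also gives an unconditional bound: a convex quadratic programme in which the initial state enters affinely needs size $2^{\Omega(\sqrt n)}$ to reproduce the infinite horizon value function within a factor $2^{\sqrt n}$.

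## 1. Introduction

Without constraints, one Riccati equation solves the linear quadratic regulator problem for all initial states. The version with non-negative controls was studied by Pachter (1980) and by Heemels, van Eijndhoven and Stoorvogel (1998). The latter authors characterize the optimal control and approximate the stationary feedback by a table computed off-line. They point out, in their subsection 7.5, that the time and storage of this method grow exponentially with the state dimension. Goebel and Subbotin (2007) later approached input-constrained regulators through convex duality.

One may hope that the exponential growth belongs to the method only. The problem is deterministic and strictly convex, and it has no state constraints. We show that the hope fails already for one input and a stable plant. Computing the optimal cost or feedback, even very roughly, is PSPACE-hard. Memory can be made polynomial, but time cannot unless $\mathrm P=\mathrm{PSPACE}$. For reformulations as a quadratic programme we obtain a lower bound that needs no complexity assumption.

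Hardness results in control are surveyed by Blondel and Tsitsiklis (2000). Orlin (1981) showed that periodic versions of many NP-complete problems are PSPACE-complete. Fijalkow *et al.* (2019) proved that exact reachability for discrete-time linear systems with a polytope of controls is at least as hard as the positivity problem for linear recurrences. Löfberg (2026) proved that global stability of linear model predictive control is undecidable. For unconstrained regulators, Wang *et al.* (2026) and Serry and Liu (2026) obtain BQP-hardness when the plant has exponentially many states and is described succinctly. None of these results concerns approximating the cost or feedback of an explicitly given regulator with a sign constraint, and we know of no earlier hardness result for that problem.

The closest work in technique is that of Plaisted (1984) and Bell *et al.* (2010). They encode NP-hard questions in sums of oscillations, which is the origin of our use of phases as variables. We also borrow three ideas from complexity theory. Prescribing pair correlations is hard (Pitowsky 1991). An opponent can be replaced by random moves (Papadimitriou 1985). Randomly permuting colours hides which proper colouring is in use (Goldreich *et al.* 1991). The new step is that a running quadratic cost on one oscillator acts as a universal quantifier. A single non-negative signal can therefore be forced to display a complete strategy for a game.

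Section 2 states the problem and the main theorem, and section 3 explains the mechanism. Section 4 recalls two known results. In section 5 a game is encoded in a bank of pendulums. In section 6 the large coefficients are removed and the main theorem is proved. Section 7 contains the unconditional bound and the polynomial space algorithm, and section 8 concludes.

## 2. Problem formulation

Consider the plant
$$\dot x=Ax+bu,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $A$ is Hurwitz and $u$ is scalar. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2[0,\infty)$ norm of a signal or the operator norm of a matrix, and $e_j$ for unit vectors.

**Problem 1:** *For $0<T\le\infty$, minimize*
$$J^T(x_0,u)=\int_0^T\big(|x(t)|^2+u(t)^2\big)\,dt \tag{2}$$
*over all square integrable $u\ge0$.*

The minimum is $V^T(x_0)$, and the superscript is omitted for $T=\infty$. The problem is regular, minimum phase and positively stabilizable, so it meets all the standing assumptions of Heemels *et al.* (1998). We need the following standard facts, which are proved in the appendix.

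**Lemma 1:** *The function $\sqrt V$ is subadditive and positively homogeneous. The function $V$ is convex and differentiable, with*
$$0\le V(x_0+z)-V(x_0)-V_x(x_0)^{\mathsf T}z\le\|e^{A\cdot}z\|^2. \tag{3}$$
*The unique optimal control is $u=\max(0,-b^{\mathsf T}\phi/2)$, where $\phi(t)=2\int_t^\infty e^{A^{\mathsf T}(s-t)}x(s)\,ds$. Its initial value, the optimal feedback, is*
$$u_{\rm fdb}(x_0)=\max\big(0,-\tfrac12b^{\mathsf T}V_x(x_0)\big). \tag{4}$$

**Theorem 1—Hardness of the cost and the feedback:** *Fix $\varepsilon\in(0,1)$. There are Hurwitz matrices $A_k$ of order $n=n(k)$, with entries in $\{0,\pm1,\pm2\}$ and computable in time polynomial in $k$, with the following property. For the plants $(A_k,e_1)$ and states $x_0\in\{0,\pm1,\pm2\}^n$, it is PSPACE-hard to distinguish between*

1. *$V(x_0)\le 11n$ and $u_{\rm fdb}(x_0)\ge1/10$;*
2. *$V(x_0)\ge2^{n^{1-\varepsilon}}$ and $u_{\rm fdb}(x_0)=0$.*

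The proof is given in section 6. By approximating $V$ within a factor $F$ we mean producing a number between $V/F$ and $FV$.

**Corollary 1:** *For Hurwitz plants and initial states with entries in $\{0,\pm1,\pm2\}$, consider the tasks of approximating $V(x_0)$ within a factor $2^{n^{1-\varepsilon}}$, or $u_{\rm fdb}(x_0)$ within an absolute error $1/25$. Neither has a polynomial time algorithm unless $\mathrm P=\mathrm{PSPACE}$. Neither has circuits of polynomial size, even with a separate circuit for each plant, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

**Proof:** Apply Theorem 1 with $\varepsilon/2$. For large $k$, either approximation separates the two cases. There is only one plant for each $k$, which gives the statement on circuits. □

The second statement allows unlimited off-line computation. It covers every representation of the optimal feedback that has polynomial size and can be evaluated in polynomial time.

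**Remark 1:** The sign constraint is the source of the difficulty. Without it, the cost is $x_0^{\mathsf T}Px_0$ and the feedback is $-b^{\mathsf T}Px_0$, where $P\succeq0$ is the largest solution of $A^{\mathsf T}P+PA+I\succeq Pbb^{\mathsf T}P$ (Willems 1971). This convex set is bounded by the solution of the Lyapunov equation and contains a ball of polynomial bit size around a small multiple of $I$. The ellipsoid method therefore approximates $P$ in polynomial time (Grötschel *et al.* 1988). □

## 3. Motivating example

In a complex coordinate, a linearized damped pendulum reads $\dot\xi=-(1+\mathrm i\omega)\xi+\gamma u$ with $\gamma>0$. Put $\xi(0)=-\gamma y$ and $v(t)=e^tu(t)$. Then
$$|\xi(t)|=\gamma e^{-t}\Big|\int_0^te^{\mathrm i\omega s}v(s)\,ds-y\Big|. \tag{5}$$
If $\gamma$ is large, the regulator must quickly bring one Fourier coefficient of $v$ close to $y$.

Take two such modes, with frequencies $0$ and $3\nu$, both with $y=1$. Together they ask for $\int|e^{3\mathrm i\nu s}-1|^2v(s)\,ds\approx0$. Because $v\ge0$, almost all pushing must occur while $e^{\mathrm i\nu s}$ is near a cube root of unity. Regard these roots as three colours. The regulator may divide its effort among them as it likes.

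Now add a pendulum of frequency $\nu$, initially at rest, with a much larger gain. Its running integral in (5) has to stay near zero throughout. The three colours must then receive equal shares in every short time window.

Slower phases hardly move during such a window. For every combination of slower colours that it uses, the regulator therefore has to accept all three values of this colour. Only faster colours can be chosen in response. The order of the frequencies becomes the order of moves in a game.

## 4. Colouring games and correlation matrices

Let $\Gamma$ be the set of cube roots of unity, and let $G$ be a graph on $\{1,\dots,k\}$. Colours $a_1,\dots,a_k\in\Gamma$ are chosen in this order, with full information. The *regulator* chooses at the odd vertices and the *opponent* at the even ones. Every colour is allowed at every move.

**Definition 1:** The graph $G$ is *winning* if the regulator can ensure that the two ends of every edge receive different colours. Otherwise it is *losing*. □

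**Theorem 2—Quantified 3-colouring** (Börner *et al.* 2009)**:** *Deciding whether a graph is winning is PSPACE-complete.*

The cited result allows any quantifier prefix. Inserting isolated vertices makes the prefix alternate and makes $k$ as large as desired.

The next result is used only in subsection 7.1. The pairing in it is the trace inner product.

**Theorem 3—Relaxations of the correlation polytope** (Braun *et al.* 2015)**:** *Let $\mathcal K\subseteq\mathbb R^{m\times m}$ be the projection of a polyhedron defined by $s$ inequalities and any number of equations. Suppose that $BB^{\mathsf T}\in\mathcal K$ for all $B\in\{0,1\}^m$, and that*
$$\big(2\operatorname{diag}(c)-cc^{\mathsf T}\mid Y\big)\le2\qquad\text{for all }Y\in\mathcal K,\ c\in\{0,1\}^m. \tag{6}$$
*Then $s\ge2^{\Omega(m)}$.*

## 5. A bank of pendulums

### 5.1. Construction

Fix integers $k\ge2$ and $r\ge10k$, and put
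$$L=\tfrac12k(k+1),\qquad N=2^r,\qquad d=N^4,\qquad M=d^{2L+2}.$$
The indices $j=1,\dots,k$ stand for vertices. The indices $p=k+1,\dots,L$ enumerate the pairs of vertices, and we write $p=(j,j')$ with $j<j'$. Define
$$\nu_j=M^j,\qquad \nu_p=M^{p+k},\qquad \beta=M\nu_L,\qquad S=\beta^2/d.$$
These numbers are powers of two. Let $\zeta(t)=(e^{\mathrm i\nu_lt})_{l=1}^L$, and write $z^\alpha=\prod_lz_l^{\alpha_l}$ for $\alpha\in\mathbb Z^L$.

The bank has one complex state for each vector $\alpha$ in the table below, with dynamics
$$\dot\xi_\alpha=-\lambda_\alpha\xi_\alpha+\beta g_\alpha u,\qquad \lambda_\alpha=1+\mathrm i\omega_\alpha,\qquad\omega_\alpha=\alpha\cdot\nu. \tag{7}$$
The last column depends on a graph $G$ and on real numbers $D_p$ attached to its edges. It affects only the initial state.

| Mode | $\alpha$ | Weight $g_\alpha$ | Target $y_\alpha$ |
|---|---|---|---|
| mass | $0$ | $1$ | $1$ |
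| vertex $j$ | $3e_j$ | $1$ | $1$ |
| switch $p=(j,j')$ | $e_p-e_j$ | $1$ | $-1$ on edges, $0$ otherwise |
| comparison $p=(j,j')$ | $2e_p+e_{j'}$ | $1$ | $(3D_p-1)/2$ on edges, $-1/2$ otherwise |
| opponent, $j$ even | $e_j$ | $\nu_{j-1}$ | $0$ |

There are at most $2k^2$ modes. Taking real and imaginary parts gives an integer plant $(A,b)$ with $A+A^{\mathsf T}=-2I$ and
$$0\le\omega_\alpha\le3\nu_L,\qquad\|A\|\le4\nu_L,\qquad |b|\le\beta M^k\le\nu_L^2\le S/9. \tag{8}$$

For a real vector $y$, let $x(y)$ be the state with $\xi_\alpha=-\beta g_\alpha y_\alpha$. Note that $x(y)-\eta b=x(y+\eta\mathbf 1)$. The state given by the table is called $x_{G,D}$, and $x_G=x_{G,0}$. With $v=e^tu$ and
$$m_\alpha(t)=\int_0^t\zeta(s)^\alpha v(s)\,ds,$$
formula (5) gives
$$J^T(x(y),u)=\int_0^Te^{-2t}\Big(v(t)^2+\beta^2\sum_\alpha g_\alpha^2|m_\alpha(t)-y_\alpha|^2\Big)dt. \tag{9}$$

### 5.2. From a strategy to a control

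**Lemma 2:** *Let the opponent choose independent uniformly distributed colours. Suppose that some strategy of the regulator gives $\operatorname{Prob}(a_j=a_{j'})=D_p$ for every edge $p=(j,j')$. Then*
$$\sqrt{V(x_{G,D})}\le4k\beta/d .$$
*In particular, this bound holds for $x_G$ if $G$ is winning.*

**Proof:** Extend the random colouring to the pair indices. For an edge $p=(j,j')$ put $a_p=-a_j$. For a non-edge put $a_p=\pm e^{2\pi\mathrm i/3}a_{j'}$, with an independent fair sign. Define $\kappa(\gamma)=\operatorname{Re}\mathbb E\,a^\gamma$ for $\gamma\in\mathbb Z^L$.

On an edge, $a_p^2a_{j'}=\bar a_ja_{j'}$ has real part $1$ if the colours agree and $-1/2$ otherwise. On a non-edge, $a_p^2a_{j'}$ always has real part $-1/2$. The other rows of the table are immediate, so $\kappa(\alpha)=y_\alpha$ for every mode. Since a move of the opponent is independent of all earlier moves,
$$\kappa(\gamma)=0\quad\text{if }\gamma_j=1\text{ for an even vertex }j\text{ and }\gamma_l=0\text{ for all }l>j. \tag{10}$$

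Let $F(\gamma)=\prod_l\max(0,1-|\gamma_l|/d)$, so that $\sum_\gamma F(\gamma)=d^L$. The function $\Phi(z)=\sum_\gamma F(\gamma)z^\gamma$ is a product of Fejér kernels and is non-negative on the torus. Hence so is
$$\rho(z)=\sum_\gamma F(\gamma)\kappa(\gamma)z^{-\gamma}=\tfrac12\mathbb E\big[\Phi(a\bar z)+\Phi(\bar a\bar z)\big],$$
where products of vectors are taken componentwise. Put $\tau=2\pi/M$. Take $v(t)=\rho(\zeta(t))/\tau$ on $[0,\tau]$ and $v=0$ afterwards. Then
$$m_\alpha(t)=\frac1\tau\sum_\gamma F(\gamma)\kappa(\gamma)\int_0^{\min(t,\tau)}e^{\mathrm i(\alpha-\gamma)\cdot\nu\,s}\,ds. \tag{11}$$
In the non-zero terms, the entries of $\alpha-\gamma$ have modulus at most $2d$. If the last non-zero entry has index $l$, then
$$|(\alpha-\gamma)\cdot\nu|\ge\nu_l\Big(1-\frac{2d}{M-1}\Big)\ge\frac{\nu_l}2. \tag{12}$$
All frequencies in (11) are multiples of $M$. Therefore $m_\alpha(t)=F(\alpha)y_\alpha$ for $t\ge\tau$, and in particular $\int v=1$.

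For a mode of weight one, $|m_\alpha-y_\alpha|$ is at most $2$ before time $\tau$ and at most $3/d$ afterwards. Its contribution to (9) is at most $\beta^2(4\tau+9/(2d^2))\le7\beta^2/d^2$.

For an opponent mode $\alpha=e_j$, (10) shows that every non-zero term of (11) has $\alpha\ne\gamma$ and satisfies (12) with $l\ge j$. Thus
$$|m_\alpha(t)|\le\frac{4d^L}{\tau\nu_j}\le\frac{d^L}{\nu_{j-1}},$$
and $m_\alpha$ vanishes after time $\tau$. This mode contributes at most $\beta^2\tau d^{2L}\le7\beta^2/d^2$.

Finally, $\int v^2\le d^L/\tau\le\beta^2/d^2$. The total is at most $(14k^2+1)\beta^2/d^2$. □

### 5.3. From a control to a strategy

Put $\sigma=6/\sqrt N$. For a measure $\mathsf P$ on $\Gamma^k$, let $\mathsf P(a_1,\dots,a_j)$ be the mass of the colourings that begin with $a_1,\dots,a_j$.

**Lemma 3—Rounding:** *Let $0\le\eta\le1/N$ and suppose that $V^1(x_{G,D}-\eta b)<\beta^2/N^2$. Then there is a non-negative measure $\mathsf P$ on $\Gamma^k$ such that*

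*(a) its total mass differs from $1$ by at most $\sigma$;*

*(b) $|\mathsf P\{a_j=a_{j'}\}-D_p|\le4\sigma$ for every edge $p=(j,j')$;*

*(c) $\mathsf P(a_1,\dots,a_j)\ge\frac13\mathsf P(a_1,\dots,a_{j-1})-\sigma$ for every even $j$ and all colours.*

**Proof:** Take a control with cost below $\beta^2/N^2$ on $[0,1]$, and put $\Delta_\alpha=m_\alpha-y_\alpha-\eta$. By (9),
$$\int_0^1\sum_\alpha g_\alpha^2|\Delta_\alpha|^2\,dt<9/N^2.$$
So there is a time $t_0\in[0,1]$ such that, for all modes,
$$g_\alpha|\Delta_\alpha(t_0)|\le3/N,\qquad g_\alpha\int_0^1|\Delta_\alpha|\,dt\le3/N. \tag{13}$$
For functions on the torus define $\langle f\rangle=\int_0^{t_0}f(\zeta(t))v(t)\,dt$. This functional is positive because $u\ge0$. It satisfies $|\langle z^\alpha\rangle-y_\alpha|\le4/N$ for every mode.

Expanding the squares gives $\langle|z_j^3-1|^2\rangle\le16/N$ for every vertex, and $\langle|z_p+z_j|^2\rangle\le16/N$ for every edge $p=(j,j')$. Since $\langle1\rangle\le2$, the Cauchy–Schwarz inequality yields
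$$\langle|z_j^3-1|\rangle\le\sigma,\qquad\langle|z_p+z_j|\rangle\le\sigma. \tag{14}$$

For $c\in\Gamma$ and a scalar $z$ of modulus one, put $w=z\bar c$ and
$$\chi_c(z)=\frac{|1+w+w^2|^2}9=\frac{3+4\operatorname{Re}w+2\operatorname{Re}w^2}9,\qquad\psi_c(z)=\frac{1+2\operatorname{Re}w}3 .$$
The functions $\chi_c$ are non-negative, sum to one, and have angular derivatives bounded by one. We also have $|\psi_c|\le1$ and $\chi_c-\psi_c=\frac29\operatorname{Re}(w^2-\bar w)$. Consequently
$$|\chi_c(z)-\psi_c(z)|\le\tfrac14|z^3-1|. \tag{15}$$
Define $\mathsf P(a)=\big\langle\prod_{j\le k}\chi_{a_j}(z_j)\big\rangle$. Its total mass is $\langle1\rangle$, which proves (a).

For (b), note that $\mathsf P\{a_j=a_{j'}\}=\langle\sum_c\chi_c(z_j)\chi_c(z_{j'})\rangle$, whereas
$$\sum_c\psi_c(z_j)\psi_c(z_{j'})=\tfrac13\big(1+2\operatorname{Re}\bar z_jz_{j'}\big).$$
By (14) and (15), replacing the two factors $\chi_c$ by $\psi_c$ in turn changes the functional by at most $\sigma/4+3\sigma/4$. Next,
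$$|z_p^2-\bar z_j|\le2|z_p+z_j|+|z_j^3-1|,$$
so replacing $\bar z_j$ by $z_p^2$ changes it by at most $2\sigma$. The result, $\frac13\langle1+2\operatorname{Re}z_p^2z_{j'}\rangle$, is within $4/N\le\sigma$ of $D_p$.

For (c), put $f(z)=\prod_{l<j}\chi_{a_l}(z_l)$. Then $0\le f\le1$ and $|\frac d{dt}f(\zeta(t))|\le2\nu_{j-1}$. The function $\Delta=\Delta_{e_j}$ satisfies $\dot\Delta=\zeta_jv$ and $\Delta(0)=-\eta$. Integration by parts and (13) give
$$|\langle z_jf\rangle|\le|\Delta(t_0)|+\eta+2\nu_{j-1}\int_0^1|\Delta|\,dt\le10/N\le\sigma .$$
Hence
$$\langle f\chi_{a_j}(z_j)\rangle\ge\langle f\psi_{a_j}(z_j)\rangle-\tfrac14\sigma\ge\tfrac13\langle f\rangle-\tfrac23\sigma-\tfrac14\sigma,$$
which proves (c). □

**Lemma 4:** *If $G$ is losing and $0\le\eta\le1/N$, then $\sqrt{V^1(x_G-\eta b)}\ge\beta/N$.*

**Proof:** Otherwise Lemma 3 applies with $D=0$. Let the regulator always choose a colour that maximizes the mass of the resulting partial colouring. Such a move retains at least one third of the mass. By (c), every move of the opponent retains at least one third, less $\sigma$. Every play therefore ends in a colouring with
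$$\mathsf P(a)\ge3^{-k}(1-\sigma)-\tfrac32\sigma>4\sigma,$$
where we used $6\sigma\le36\cdot32^{-k}<3^{-k}$. By (b), this colouring has no edge with equal colours. So $G$ is winning. □

**Theorem 4—Finite and infinite horizon:** *Fix $T\in[1,\infty]$ and $\varepsilon\in(0,1)$. For integer data $(A,b,x_0)$ of total bit length $\Lambda$, it is PSPACE-hard to approximate $V^T(x_0)$ within a factor $2^{\Lambda^{1-\varepsilon}}$. This holds even if $A$ is block diagonal with blocks of order two and $A+A^{\mathsf T}=-2I$.*

**Proof:** We have $V^1\le V^T\le V$. By Lemmas 2 and 4, the bounds for winning and losing graphs differ by a factor $N^6/(16k^2)>N^2$. The data have length $\Lambda=O(k^8r)$. Take $r=10k^{\lceil8/\varepsilon\rceil}$. Then the construction takes polynomial time, and $N\ge2^{\Lambda^{1-\varepsilon}}$ for large $k$. Apply Theorem 2. □

### 5.4. Two pulse estimates

By (4), the feedback depends on the slope of $V$ in the direction $-b$. We will determine the sign of this slope by convexity, using the next lemma. Its proof is in the appendix.

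**Lemma 5:** *We have $V(-b)\le2S$. Moreover, for every graph $G$, winning or losing,*
$$\sqrt{V(x_G-b/2)}\le6k\beta/d .$$

## 6. Plants with small coefficients

In this section $A$, $b$, $J$ and $V$ refer to the bank, and a tilde marks the new plant.

### 6.1. Construction

Write $S=2^q$. Let $c$ be a power of two with $1\le c\le S$. A *line of gain $c$* attached to a signal $w_0$ consists of $q$ new states with
$$\dot w_l=-2w_l+c_lw_{l-1},\qquad c_l\in\{1,2\},\qquad\prod_{l=1}^qc_l=c .$$
We denote its output $w_q$ by $[c]w_0$. A line attached to a complex signal is a pair of real lines. Each $\omega_\alpha$ is a signed sum of at most two powers of two, and $[\omega_\alpha]$ denotes the corresponding signed sum of outputs.

The new plant has a real *actuator* state $x_1$. For each mode it has a real *source* $o_\alpha$, a complex state $X_\alpha$, and the lines appearing in
$$\begin{aligned}\dot x_1&=-2x_1+u,\qquad\qquad\dot o_\alpha=-2o_\alpha,\\ \dot X_\alpha&=-[1]X_\alpha-\mathrm i[\omega_\alpha]X_\alpha+[2\beta g_\alpha]x_1+[\beta N]o_\alpha .\end{aligned} \tag{16}$$
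All these gains are at most $S$. In real coordinates, (16) is a plant $(\tilde A,e_1)$ with entries in $\{0,\pm1,\pm2\}$, and it does not depend on $G$. Since $q\le32k^4r$ and $r\ge10k\ge20$, its order satisfies
$$n\le1+2k^2(8q+3)\le640k^6r\le N. \tag{17}$$

Let $y$ be the target vector of $x_G$. For real $\mu$, define the initial state $\tilde x_G(\mu)$ by $x_1=-\mu$ and $o_\alpha=-2y_\alpha$, with all other coordinates zero. Then $\tilde x_G(1)\in\{0,\pm1,\pm2\}^n$.

The sources and their lines depend on neither $u$ nor $\mu$. Each stage of a line has $L_2$ gain at most one, and $\|o_\alpha\|\le1$. Their contribution to the cost is thus a constant $c_G\in[0,n]$. Put
$$f(\mu)=\tilde V(\tilde x_G(\mu))-c_G .$$

### 6.2. Comparison with the bank

**Lemma 6:** *The matrix $\tilde A$ is Hurwitz, and*

*(a) $f(\mu)\le n\big(4N^2S^{-1}V(x_G-\mu b/N)+\mu^2\big)$ for $\mu\ge0$;*

*(b) $f(1)>0.23$;*

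*(c) $f(1)\ge N^4/9$ if $G$ is losing.*

**Proof:** Replace every signal $w(t)$, including the control, by $(S/N)w(St)$. This multiplies the right-hand sides of the state equations by $S$ and the cost by $S/N^2$. Put
$$\eta=\mu/N,\qquad H(s)=\frac{2S}{s+2S},\qquad\theta=\frac{q+1}{2S}.$$
Since $q<M$, we have $\theta\le d/(2M\nu_L^2)\le1/(100\nu_L^2)$.

After rescaling, $S[c]$ has transfer function $cH^q$. The Laplace transforms of the actuator and the sources are $\hat x_1=\frac12H(\hat u-\eta)$ and $\hat o_\alpha=-y_\alpha H/N$. Using $g_\alpha y_\alpha=y_\alpha$, we get
$$(s+\lambda_\alpha H^q)\hat X_\alpha=\beta g_\alpha H^{q+1}(\hat u-\eta-y_\alpha).$$
Let $\xi$ be the trajectory of the bank from $x_G-\eta b$ under the same control. Then
$$\hat X_\alpha=R_\alpha H^{q+1}\hat\xi_\alpha,\qquad R_\alpha(s)=\frac{s+\lambda_\alpha}{s+\lambda_\alpha H(s)^q}. \tag{18}$$

For $\operatorname{Re}s\ge0$ we have $|H|\le1$ and $|1-H^q|\le\theta|s|$. Also $|s+\lambda_\alpha|\ge1$, so $|s|\le(1+|\lambda_\alpha|)|s+\lambda_\alpha|$. By (8),
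$$|R_\alpha^{-1}-1|\le\theta|\lambda_\alpha|(1+|\lambda_\alpha|)\le\tfrac12,\qquad\text{so}\qquad\tfrac23\le|R_\alpha|\le2. \tag{19}$$
Up to conjugation, every eigenvalue of $S\tilde A$ other than $-2S$ is a zero of some $s+\lambda_\alpha H(s)^q$. By (19) there is no such zero with $\operatorname{Re}s\ge0$. Hence $\tilde A$ is Hurwitz.

Write $J=\|\xi\|^2+\|u\|^2$. Let $J'$ be the cost of the rescaled plant without the sources and their lines, so that $f(\mu)=N^2S^{-1}\inf_{u\ge0}J'$.

(a) We have $\|x_1\|\le\frac12(\|u\|+\eta\sqrt S)$. By (18) and (19), $\|X_\alpha\|\le2\|\xi_\alpha\|$. No state in a line has a larger norm than the input of that line. So $J'$ is a sum of at most $n$ terms, each at most $4J+\eta^2S$.

(b) In the original time scale, with $x_1(0)=-1$,
$$1=-2\int_0^\infty x_1\dot x_1\,dt=\int_0^\infty(4x_1^2-2x_1u)\,dt\le(2+\sqrt5)\big(\|x_1\|^2+\|u\|^2\big).$$

(c) The function $(1-H^{q+1})/s$ is the Laplace transform of the tail of a gamma distribution with mean $\theta$. This tail takes values in $[0,1]$ and has integral $\theta$, so its $L_2$ norm is at most $\sqrt\theta$. From $s\hat\xi=\xi(0)+A\hat\xi+b\hat u$ we obtain
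$$\|(1-H^{q+1})\xi\|\le\sqrt\theta\,|\xi(0)|+\theta(\|A\|+|b|)\sqrt J\le\frac\beta{4N}+\frac{\sqrt J}4 .$$
Here we used (8) and, for $\mu=1$, the bound $|\xi(0)|\le2|b|\le2\beta M^k$. Lemma 4 gives $\sqrt J\ge\beta/N$. By (18), (19) and the triangle inequality,
$$\sqrt{J'}\ge\tfrac23\big(\|H^{q+1}\xi\|^2+\|u\|^2\big)^{1/2}\ge\tfrac23\Big(\tfrac34\sqrt J-\frac\beta{4N}\Big)\ge\frac\beta{3N}.$$
Since $S=\beta^2/N^4$, this proves (c). □

**Proof of Theorem 1:** Take $r=10k^{\lceil6/\varepsilon\rceil}$, $A_k=\tilde A$ and $x_0=\tilde x_G(1)$. These data are computable in polynomial time. By (17), $N^4/9\ge2^{n^{1-\varepsilon}}$ for large $k$. By Lemma 1, $f$ is convex and differentiable, and the optimal feedback at $x_0$ is $\max(0,f'(1)/2)$. Note also that $\beta/d=\sqrt S/N^2$.

Suppose that $G$ is winning. Lemmas 2 and 5 and subadditivity give
$$\sqrt{V(x_G-b/N)}\le\Big(\frac{4k}N+\sqrt2\Big)\frac{\sqrt S}N\le\frac{3\sqrt S}{2N}.$$
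Lemma 6(a) then gives $f(1)\le10n$, so $\tilde V(x_0)\le11n$. It also gives $f(0)\le64nk^2/N^2<0.01$. By convexity and Lemma 6(b),
$$f'(1)\ge f(1)-f(0)>0.22 .$$
The feedback exceeds $1/10$, and case 1 holds.

Suppose that $G$ is losing. Then $\tilde V(x_0)\ge f(1)\ge N^4/9$. Lemmas 5 and 6(a) give
$$f(N/2)\le n\big(144k^2/N^2+N^2/4\big)\le N^3<f(1).$$
By convexity $f'(1)<0$. The feedback is zero, and case 2 holds. Theorem 2 completes the proof. □

## 7. Approximation methods

### 7.1. Size of quadratic programmes

**Definition 2:** A *quadratic programming model of size $s$* is a function
$$W(x)=\inf_w\big\{|E(x,w)|^2:\ F(x,w)\ge0\big\},$$
where $w$ is a finite-dimensional vector and $E$, $F$ are real affine maps with at most $s$ components each. □

The unconstrained value function has an exact model of size $n$. Restricting a positive control to be piecewise constant on $m$ given intervals yields a model of size $n+m$, for any grid and any positive semidefinite terminal weight. The definition also admits other basis functions, auxiliary variables, and models unrelated to time discretization.

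**Theorem 5—Unconditional lower bound:** *Let $V$ be the infinite horizon value function of the bank (7) with $r=10k$, and let $n\le4k^2$ be the order of the bank. Every quadratic programming model that approximates $V$ within a factor $2^{\sqrt n}$ at all states has size $2^{\Omega(\sqrt n)}$.*

**Proof:** We have $V/N\le W\le NV$. We may assume that $s\le N$ and that $k$ is large. Let $G$ be the complete graph on the odd vertices, and let $\mathcal I$ be the set of odd vertices from $5$ onwards. For a symmetric matrix $Y$ indexed by $\mathcal I$, define $D=D(Y)$ by
$$D_{(1,3)}=D_{(1,j)}=0,\qquad D_{(3,j)}=Y_{jj},\qquad D_{(j,j')}=1-Y_{jj}-Y_{j'j'}+2Y_{jj'}\qquad(j,j'\in\mathcal I).$$
The state $x_Y=x_{G,D(Y)}$ is affine in $Y$. Let $\mathcal K$ be the set of $Y$ for which some $w$ satisfies
$$F(x_Y,w)\ge0,\qquad|E(x_Y,w)|_\infty\le8k\sqrt N\beta/d .$$
This is the projection of a polyhedron with at most $3s$ inequalities. We check the hypotheses of Theorem 3.

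Let $B\in\{0,1\}^{\mathcal I}$. Give vertices $1$ and $3$ different colours. Give $j\in\mathcal I$ the colour of vertex $3$ if $B_j=1$, and the remaining colour otherwise. This strategy realizes $D(BB^{\mathsf T})$. Lemma 2 gives $\sqrt{W(x_{BB^{\mathsf T}})}\le4k\sqrt N\beta/d$, so $BB^{\mathsf T}\in\mathcal K$.

Conversely, let $Y\in\mathcal K$. Then $V(x_Y)\le64k^2sN^2\beta^2/d^2<\beta^2/N^2$, and Lemma 3 provides a measure $\mathsf P$. For a colouring $a$, put $B_j(a)=\mathbf 1\{a_j=a_3\}$. By Lemma 3(b), outside a set of mass $4k\sigma$ no other odd vertex has the colour of vertex $1$. On such colourings,
$$2B_jB_{j'}=B_j+B_{j'}+\mathbf 1\{a_j=a_{j'}\}-1 .$$
Lemma 3(a) and (b) now show that every entry of $Y-\sum_a\mathsf P(a)B(a)B(a)^{\mathsf T}$ is $O(k\sigma)$. For binary $c$ and $B$,
$$\big(2\operatorname{diag}(c)-cc^{\mathsf T}\mid BB^{\mathsf T}\big)=1-(1-c^{\mathsf T}B)^2\le1 .$$
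The left-hand side of (6) is therefore at most $1+O(k^3\sigma)\le2$. Theorem 3 gives $3s\ge2^{\Omega(k)}$. □

### 7.2. Polynomial space

**Theorem 6—Matching upper bound:** *Given rational $(A,b,x_0)$ with $A$ Hurwitz and a rational $\delta\in(0,1)$, both $V(x_0)$ and $u_{\rm fdb}(x_0)$ can be computed within an error $\delta$ in space polynomial in the input length. In particular, the promise problem of Theorem 1 is PSPACE-complete.*

**Proof:** The rational solution of $A^{\mathsf T}P+PA=-I$ yields an integer $K\ge2$, of polynomial bit length, such that
$$n,\ \|A\|,\ |b|,\ |x_0|\le K,\qquad\|e^{At}\|\le Ke^{-t/K}.$$
The zero control from a state $z$ costs at most $K^3|z|^2$. Integrating $\frac d{dt}|x|^2$ gives $|z|^2\le3KV(z)$. Along the optimal trajectory,
$$\tfrac d{dt}V(x)\le-|x|^2\le-V(x)/K^3,$$
so $|x(t)|^2\le3K^6e^{-t/K^3}$. By Lemma 1, the optimal control and its Lipschitz constant are then bounded by a number $U=K^{O(1)}$.

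Choose an integer horizon $T$ and a dyadic step $h$ with $1/h$ an integer. To a sequence $u_l\in h\mathbb Z\cap[0,U]$, $0\le l<T/h$, assign the score
$$h\sum_{l<T/h}\big(|z_l|^2+u_l^2\big)+K^3|z_{T/h}|^2 .$$
Here $z_0=x_0$, and $z_{l+1}$ is $z_l+h(Az_l+bu_l)$ rounded to $h^2\mathbb Z^n$.

Compare this with the exact response $x$ to the corresponding piecewise constant control $u$. The error made in one step is at most $K^{O(1)}h^2(1+|z_l|)$, and $\sum_l\|e^{Alh}\|\le2K^2/h$. If $1/h$ exceeds a suitable fixed power of $K$, induction gives $|z_l-x(lh)|\le K^{O(1)}h$. The score is thus within $K^{O(1)}Th$ of
$$J^T(x_0,u)+K^3|x(T)|^2 .$$

This quantity is at least $V(x_0)$, since the control can be continued by zero. On the other hand, sampling the optimal control and rounding down changes the control and the state on $[0,T]$ by at most $K^{O(1)}h$. The least score therefore differs from $V(x_0)$ by at most
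$$K^{O(1)}\big(Th+e^{-T/K^3}\big). \tag{20}$$
This is below $\delta/2$ for some $T$ and $1/h$ of size $(K/\delta)^{O(1)}$.

A non-deterministic machine can guess the $u_l$ one at a time, storing only the counter, the current state and the partial score. It decides in polynomial space whether some score lies below a given threshold. Non-deterministic and deterministic polynomial space coincide (Savitch 1970), so bisection gives $V(x_0)$.

Finally, by (3), the quotient $(V(x_0-\mu b)-V(x_0))/\mu$ differs from $-b^{\mathsf T}V_x(x_0)$ by at most $K^5\mu$ for $\mu>0$. Two sufficiently accurate evaluations of $V$ therefore give the feedback through (4). □

**Remark 2:** By (20), if $K$ is polynomially bounded, a discretization of polynomial size gives any fixed accuracy. Hard plants must therefore be badly conditioned, as ours are. Theorem 1 shows that bounding the coefficients does not exclude such plants. Theorem 4 shows that fixing all decay rates and the horizon does not exclude them either. □

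## 8. Conclusions

One sign constraint on one input takes the linear quadratic regulator for stable plants from polynomial time to PSPACE-completeness. Even deciding whether the optimal regulator pushes at the present instant is this hard. Under the usual complexity assumptions, the table of Heemels *et al.* (1998) has no general replacement that is both compact and fast to evaluate. For quadratic programming models of the value function, the obstruction is unconditional.

These are worst-case results about the optimal cost and the optimal feedback. They do not rule out simple suboptimal controllers with good closed-loop performance. The complexity in fixed state dimension, and an upper bound for unstable plants, are left open.

## Appendix

**Proof of Lemma 1:** Since $A$ is Hurwitz, $(x_0,u)\mapsto x$ is a bounded linear map into $L_2$. So $\sqrt J$ is a seminorm in $(x_0,u)$, and its infimum over the cone $u\ge0$ is subadditive and positively homogeneous. Hence $V$ is convex.

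The cost is continuous and strongly convex in $u$, so there is a unique minimizer. The gradient with respect to $u$ is $2u+b^{\mathsf T}\phi$. The variational inequality on the cone then gives the stated formula for the optimal control. For this control,
$$V(x_0+z)\le J(x_0+z,u)=V(x_0)+\phi(0)^{\mathsf T}z+\|e^{A\cdot}z\|^2 .$$
Every subgradient of $V$ at $x_0$ must therefore equal $\phi(0)$. This gives differentiability, (3) and (4). □

**Proof of Lemma 5:** We have $-b=x(\mathbf 1)$. Take $v=S$ on $[0,1/S]$ and zero afterwards. During the pulse $|m_\alpha-1|\le2$. After it, $|m_\alpha-1|\le\omega_\alpha/S\le S^{-1/2}$. By (8) and (9), the cost is at most $S+5|b|^2/S\le2S$.

For the second bound, let $z_*\in\{\pm1\}^L$ equal $-1$ exactly at the pair indices that are edges of $G$. The table shows that
$$x_G-b/2=x_\emptyset+x(y'),\qquad y'_\alpha=\tfrac12z_*^\alpha,$$
where $\emptyset$ is the graph without edges. That graph is winning. By Lemma 2 and subadditivity, it suffices to prove $\sqrt{V(x(y'))}\le2k\beta/d$.

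Put $t_*=\sum_{p\text{ edge}}\pi/\nu_p$ and $t_1=t_*+1/\beta$, so that $t_1\le4M^{-2k-1}$. Take $v=\beta/2$ on $[t_*,t_1]$ and zero elsewhere.

Let $t\in[t_*,t_1]$ and consider the phase $\nu_pt$ of a pair index. Edges with smaller index contribute multiples of $2\pi$. The index $p$ itself contributes $\pi$ exactly when it is an edge. The remainder is at most $\pi/(M-1)+1/M\le5/M$. For a vertex, $\nu_jt\le4M^{-k-1}$. It follows that $g_\alpha|\zeta(t)^\alpha-z_*^\alpha|\le15/M$ for all modes.

The pulse has mass $1/2$, so $g_\alpha|m_\alpha-y'_\alpha|\le8/M$ after time $t_1$. Before that time $|m_\alpha-y'_\alpha|\le1$, and $g_\alpha^2t_1\le4/M^3$. Each mode thus contributes at most $\beta^2(32/M^2+4/M^3)\le\beta^2/d^2$ to (9). The control contributes at most $\beta/4\le\beta^2/d^2$. The total is at most $(2k^2+1)\beta^2/d^2$. □

## References

BELL, P. C., DELVENNE, J.-C., JUNGERS, R. M., and BLONDEL, V. D., 2010, The continuous Skolem–Pisot problem. *Theoretical Computer Science*, **411**, 3625–3634.

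BLONDEL, V. D., and TSITSIKLIS, J. N., 2000, A survey of computational complexity results in systems and control. *Automatica*, **36**, 1249–1274.

BÖRNER, F., BULATOV, A., CHEN, H., JEAVONS, P., and KROKHIN, A., 2009, The complexity of constraint satisfaction games and QCSP. *Information and Computation*, **207**, 923–944.

BRAUN, G., FIORINI, S., POKUTTA, S., and STEURER, D., 2015, Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, **40**, 756–772.

FIJALKOW, N., OUAKNINE, J., POULY, A., SOUSA-PINTO, J., and WORRELL, J., 2019, On the decidability of reachability in linear time-invariant systems. *Proceedings of HSCC 2019*; arXiv:1802.06575.

GOEBEL, R., and SUBBOTIN, M., 2007, Continuous time linear quadratic regulator with control constraints via convex duality. *IEEE Transactions on Automatic Control*, **52**, 886–892.

GOLDREICH, O., MICALI, S., and WIGDERSON, A., 1991, Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. *Journal of the ACM*, **38**, 690–728.

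GRÖTSCHEL, M., LOVÁSZ, L., and SCHRIJVER, A., 1988, *Geometric Algorithms and Combinatorial Optimization* (Springer-Verlag).

HEEMELS, W. P. M. H., VAN EIJNDHOVEN, S. J. L., and STOORVOGEL, A. A., 1998, Linear quadratic regulator problem with positive controls. *International Journal of Control*, **70**, 551–578.

LÖFBERG, J., 2026, The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.

ORLIN, J. B., 1981, The complexity of dynamic languages and dynamic optimization problems. *Proceedings of the 13th ACM Symposium on Theory of Computing*, pp. 218–227.

PACHTER, M., 1980, The linear-quadratic optimal control problem with positive controllers. *International Journal of Control*, **32**, 589–608.

PAPADIMITRIOU, C. H., 1985, Games against nature. *Journal of Computer and System Sciences*, **31**, 288–301.

PITOWSKY, I., 1991, Correlation polytopes: their geometry and complexity. *Mathematical Programming*, **50**, 395–414.

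PLAISTED, D. A., 1984, New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science*, **31**, 125–138.

SAVITCH, W. J., 1970, Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, **4**, 177–192.

SERRY, M., and LIU, J., 2026, Succinct infinite-horizon Lyapunov and LQR value problems are BQP-complete. arXiv:2611.12757.

WANG, J., WANG, Y., LI, B., LIU, J.-P., and JI, Z., 2026, Near-optimal quantum algorithm and complexity analysis for Riccati problems. arXiv:2609.37207.

WILLEMS, J. C., 1971, Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Transactions on Automatic Control*, **16**, 621–634.
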